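# In the Markov Decision Process of the Metric Traveling Salesman, Memory Improves Hitting Times by Only a Constant Factor

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Filar and Krass [10] embedded the Traveling Salesman Problem in a Markov Decision Process whose states are the cities and whose actions choose the next city. They relaxed tours to state-action frequencies, and asked what could be gained computationally. Frequencies alone say little about how long a city must wait for the salesman, and the stationary policy usually read off from them can be very slow. We show that a different stationary policy is always fast.

Throughout, travel times are symmetric and satisfy the triangle inequality, and the salesman may go directly between any two cities. Under these assumptions we prove the following.

*For every policy, however it uses memory and randomization, there is a randomized stationary policy whose worst-case expected hitting times are larger by at most an absolute constant factor, at all cities simultaneously (Theorem 4.2).*

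The proof rounds a linear relaxation, obtained by imposing lower bounds on frequencies for sets of cities as well as for single ones (Theorem 4.1). It gives polynomial-time constant-factor approximations for three problems (Section 5): weighted hitting times, the Kemeny constant with travel times and a prescribed stationary distribution (loops being allowed), and the average cost of replenishment with fixed turnover times. The constant is very large.

The closest earlier work is as follows.

- Surveillance by a Markov chain goes back to Derman and Klein [7]. With unit travel times and the uniform distribution, a Hamiltonian cycle minimizes the Kemeny constant whenever one exists [9], [4]. For general data the problem is nonconvex. Patel, Agharkar and Bullo [15] solve it within the reversible chains, and the survey [8] treats general chains by local optimization. We know of no earlier constant-factor guarantee, and reversible chains cannot provide one (Remark 5.1).
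- For deterministic routes with memory, Alamdari, Fata and Smith [1] and Gąsieniec et al. [12] approximate the largest weighted time between visits to $N$ cities within $O(\log N)$. The logarithm comes from paying separately for each order of magnitude of the frequencies, as it does in the tree heuristic of Goemans and Bertsimas [13], whose cut constraints we use.
- Bosman et al. [5] obtain $O(\log N)$ for average-cost replenishment and ask whether a constant is possible. Bosman and Olver [6] obtain a doubly logarithmic factor for the related inventory routing problem. Theorem 5.2 answers the question of [5].
- Ordering cities by their distance from a root, so as to make a flow acyclic, is an idea of Friggstad and Swamy [11]. Our marked points come from Riesz's rising sun lemma, and the summation over scales is in the spirit of Jones [14]. The main new step is the choice of many local roots at constant total cost (Propositions 3.1 and 3.2).

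## 2. Definitions and Preliminaries

The state space is $E=\{1,\dots,N\}$, with $N\ge2$. In state $i$, action $j\in E$ leads to state $j$ and takes time $c_{ij}\ge0$. We assume that
$$c_{ij}=c_{ji},\qquad c_{ij}>0\ \text{ if } i\ne j,\qquad c_{ik}\le c_{ij}+c_{jk}\quad\text{for all } i,j,k .$$
Thus a loop at $i$ may be free, and takes no longer than leaving and coming back. Put $d(i,j)=c_{ij}$ for $i\ne j$, $d(i,i)=0$, and $\Delta=\max d(i,j)$. City 1, which may be chosen arbitrarily, is called *home*. Statements about running time refer to rational data, and $O(\cdot)$ hides only absolute constants.

A *policy* $f$ chooses each action at random, with probabilities that may depend on the whole history. It is *stationary* if they depend only on the current state. Given a history, let $T_v$ be the further time until a step ends at $v$, with $T_v=\infty$ if none does. The *worst-case expected hitting time* of $v$ is
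$$H_v(f)=\sup\ \mathbb E_f(T_v\mid\text{history}),$$
where the supremum is over all initial states and all finite histories of positive probability.

A *circulation* is a vector $\mathbf x=(x_{ij})$ satisfying
$$\text{(C1)}\quad x_i:=\sum_j x_{ij}=\sum_j x_{ji}\quad(i\in E),\qquad\qquad \text{(C2)}\quad x_{ij}\ge0\quad (i,j\in E).$$
These are the state-action frequencies of [10], without normalization. Write $|\mathbf x|=\sum x_{ij}$, $c(\mathbf x)=\sum c_{ij}x_{ij}$, and, for $v\ne1$,
$$\lambda_{\mathbf x}(v)=\min\Big\{\sum_{i\in S,\ j\notin S}x_{ij}\ :\ v\in S\subseteq E\setminus\{1\}\Big\}.$$

Call $\mathbf x$ *connected* if its support is strongly connected on $E$. It then defines the stationary policy $f_{\mathbf x}(i,j)=x_{ij}/x_i$, whose stationary distribution is proportional to $(x_i)$. For $u\neq v$ define $R_{\mathbf x}(u,v)$ by
$$1/R_{\mathbf x}(u,v)=x_u\,\mathbb P_u(\text{the chain reaches } v \text{ before returning to } u),$$
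and put $R_{\mathbf x}(u,u)=0$. A *round trip* starts at $u$ and ends at the first visit to $u$ after a visit to $v$. The next result is standard (see [2, Chapter 2]).

**Theorem 2.1** *Let $\mathbf x$ be connected and $u\ne v$.*

*(i) Under $f_{\mathbf x}$, a round trip between $u$ and $v$ uses the arc $(i,j)$ on average $x_{ij}R_{\mathbf x}(u,v)$ times. Its expected duration is therefore $c(\mathbf x)R_{\mathbf x}(u,v)$.*

*(ii) $R_{\mathbf x}$ is a metric, and does not depend on the entries $x_{ii}$.*

*(iii) $R_{\mathbf x}(1,v)\ge1/\lambda_{\mathbf x}(v)$ for $v\ne1$.*

Indeed, an excursion from $u$ uses $(i,j)$ on average $x_{ij}/x_u$ times, so Wald's identity gives (i). Hence $|\mathbf x|R_{\mathbf x}$ is the commute time counted in steps, which is a metric. Loops do not affect the defining formula. Part (iii) holds because a round trip leaves each of the sets $S$ at least once.

We also need the following theorem of Bang-Jensen, Frank and Jackson [3], in the polynomial-time form of Post and Swamy [16].

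**Theorem 2.2** *Given a circulation $\mathbf x$, one can find in polynomial time a weighted family of out-arborescences rooted at 1, not necessarily spanning, such that those containing an arc $(i,j)$ weigh at most $x_{ij}$ in total, and those containing a city $v\ne1$ weigh at least $\lambda_{\mathbf x}(v)$.*

**Remark 2.1** The bound in Theorem 2.1(iii) can be far from equality. Place the cities at unit spacing on a circle, and let $\mathbf x$ be the average of the tour and its reverse. Then $c(\mathbf x)/\lambda_{\mathbf x}(v)=N$. However, $f_{\mathbf x}$ is the simple random walk, whose longest round trips take time of order $N^2$.

## 3. The Embedding of a Circulation in a Hub System

Let positive *rates* $p_2,\dots,p_N$ be given. A *hub system* for these rates consists of:

- a *hub* $h(v)<v$ for every city $v>1$;
- a linear order $\prec$ on each set $h^{-1}(u)$, whose members are the *children* of $u$;
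- for each $u$, weighted *circuits* $u,v_1,\dots,v_m,u$, in which $v_1\prec\dots\prec v_m$ are children of $u$.

We require that the circuits of $h(v)$ through $v$ have total weight exactly $p_v$. The *cost* of the system is the weighted sum of the lengths of its circuits. The common order matters because a salesman who forgets which circuit he is on still makes progress towards the hub.

In this section we fix a circulation $\mathbf x$ with $\lambda_{\mathbf x}(v)\ge p_v$ for all $v>1$, and construct a hub system of cost $O(c(\mathbf x))$. We begin by replacing $\mathbf x$ with curves that are not too crooked. For a sequence $Q$ of cities, $\ell(Q)$ denotes the sum of the distances between consecutive terms. A *block* is a subsequence of consecutive terms.

**Lemma 3.1** *Let $Z$ be a sequence of distinct cities that contains 1. One can find sequences of total length at most $2\ell(Z)$ such that*

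*(i) each city $v\ne1$ of $Z$ occurs in one of them together with a smaller city;*

*(ii) each of their blocks $Q$ satisfies $\ell(Q)\le5\operatorname{diam}Q$.*

**Proof:** While $Z$ has a block with $\ell(Q)>4\operatorname{diam}Q$, take a minimal one. It has at least six terms. Output it, and delete from $Z$ all its interior cities except the smallest. This shortens $Z$ by at least $\ell(Q)-2\operatorname{diam}Q\ge\ell(Q)/2$. When no such block remains, output what is left of $Z$, which still contains 1.

The length bound and (i) follow. By minimality, every proper block of an output sequence has length at most four times its diameter. Adding one more step gives (ii). □

List the cities of each arborescence of Theorem 2.2 in depth-first order, which at most doubles its length. Apply Lemma 3.1, and give each resulting sequence the weight of its arborescence.

The map $i\mapsto(d(i,1),\dots,d(i,N))$ embeds $E$ isometrically in $\mathbb R^N$ with the maximum norm. Join consecutive cities of each sequence by segments, and parametrize the resulting curves by arclength. Let $\Omega$ be the disjoint union of the parameter intervals and $\gamma:\Omega\to\mathbb R^N$ the parametrization. Let $\mu$ be Lebesgue measure on $\Omega$, multiplied on each curve by its weight. The *weight* of a subinterval means the weight of its curve. Since a subarc consists of a block and at most two partial segments,
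$$\mu(\Omega)\le4c(\mathbf x),\qquad |I|\le7\operatorname{diam}\gamma(I)\ \text{ for every interval } I\subseteq\Omega. \tag{3.1}$$

For $v>1$ put
$$\rho_v=\min_{u<v}d(u,v),\qquad r_v=\rho_v/100,\qquad \phi_v(s)=\|\gamma(s)-v\|.$$
A *passage* of $v$ is a component of $\{s:\phi_v(s)<r_v\}$ which is not a whole parameter interval. Its *depth* is the minimum of $\phi_v$ on it. By Lemma 3.1(i), the passages of depth 0 weigh at least $p_v$.

For $k=0,1,\dots$ let $a_k(v)$ be the least $a$ such that the passages of depth at most $a$ weigh at least $2^kp_v$. If there is no such $a$, put $a_k(v)=r_v$. This sequence is nondecreasing, starts at 0, and is eventually $r_v$. Call $v$ *wide at stage $k$* if
$$a_k(v)<(1-\eta_k)\,a_{k+1}(v),\qquad\text{where }\ \eta_k=(k+2)^{-2}.$$
Note that $\prod_{k\ge0}(1-\eta_k)=1/2$.

Until Theorem 3.1 we fix $k$ and consider only cities that are wide at this stage. Write
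$$\eta=\eta_k,\quad\sigma=\eta/56,\quad a_v=a_k(v),\quad b_v=a_{k+1}(v),\quad q_v=2^kp_v .$$
The passages of $v$ of depth at most $a_v$ weigh at least $q_v$. Those of depth less than $b_v$ weigh less than $2q_v$.

**Rays and marked points.** In each passage of depth at most $a_v$, choose a point $z$ with $\phi_v(z)\le a_v$. Move from $z$ towards an end of the passage at which $\phi_v=r_v$, and stop when $\phi_v$ first equals $(1-\eta/2)b_v$. We call this directed interval a *ray* of $v$ with *origin* $z$. The rays of $v$ are disjoint, and their total weight lies in $[q_v,2q_v)$. By (3.1), each has length at most $14b_v$.

On a ray, consider $g(s)=\phi_v(s)-\phi_v(z)-\sigma|s-z|$. It starts at 0, ends at a value at least $\eta b_v/2-14\sigma b_v=\eta b_v/4$, and has slope at most 1. Call $s$ *marked* if $g(s)\ge\eta b_v/8$ and $g(s)\ge g(s')$ for all earlier $s'$ on the ray. The marked points of a ray form a finite union of closed intervals, of total length at least $\eta b_v/8$. Hence the set $M_v$ of marked points on all rays of $v$ satisfies
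$$\mu(M_v)\ge\eta q_vb_v/8. \tag{3.2}$$
If $s$ is marked and $s'$ precedes it on its ray, then
$$\phi_v(s)-\phi_v(s')\ge\sigma|s-s'|,\qquad \phi_v(s)-\phi_v(z)\ge\eta b_v/8. \tag{3.3}$$

**Classes.** Let $m$ be the least integer with $2^{m-1}\ge20/\eta$. Divide the cities into $m$ *classes* according to $\lfloor\log_2b_v\rfloor$ modulo $m$. Let $B_v$ be the open ball about $v$ of radius $b_v$. The *core* of $v$ is the closed ball of radius $(1-\eta/2)b_v$, and it contains $\gamma(M_v)$.

Say that $u$ *lies above* $w$ if they are in the same class, $u<w$, and $B_w$ meets the core of $u$. In that case $100b_w\le\rho_w\le b_u+b_w$, so $b_w\le b_u/2$. Since the class is the same, it follows that
$$b_w\le\eta b_u/20,\qquad B_w\subseteq B_u. \tag{3.4}$$

**Sources.** Put
$$\Lambda=64/(\sigma\eta),\qquad L=\lceil4\Lambda\rceil,\qquad\kappa=1/(2L).$$
Scan each class in increasing order. A city $w$ is *caught* by an earlier source $u$ of its class if
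$$\mu(M_u\cap M_w)\ge\kappa\,\mu(M_w).$$
If no earlier source catches $w$, it becomes a *source*. Let $S_k$ be the set of sources in all classes.

The *parent* of a source $w$ is the largest source lying above it, if there is one. This defines a forest. Every source $u$ lying above $w$ is an ancestor of $w$. Indeed, if $u$ is not the parent $v$, then $u<v$ and $B_v\supseteq B_w$ meets the core of $u$. So $u$ lies above $v$, and induction applies. In particular, if two sources of one class have a marked point in common, then one is an ancestor of the other.

**Lemma 3.2** *For a source $v$, let $O_v$ be the set of points $s$ with $\gamma(s)\in B_v$ that are marked for some ancestor at least two generations above $v$. Then $\mu(O_v)\le\Lambda\mu(M_v)$.*

**Proof:** Let $s\in O_v$ be marked for such an ancestor $u$, on a ray with origin $z$, and let $v'$ be the parent of $v$. By (3.4),
$$r_v\le d(v,v')<b_{v'}\le\eta b_u/20.$$
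By (3.3), $\|\gamma(s)-\gamma(z)\|\ge\eta b_u/8>2r_v$. Thus $s$ lies in a passage $J$ of $v$ of depth less than $b_v$, and $z\notin J$.

Let $s^-$ and $s^+$ be the infimum and supremum of $\{t\in J:\phi_v(t)<b_v\}$. The ray passes through one of them on its way from $z$ to $s$. There $\phi_u$ differs from $\phi_u(s)$ by at most $2b_v$. By (3.3), $s$ is therefore within $2b_v/\sigma$ of $s^-$ or of $s^+$.

Since $s\in[s^-,s^+]$, we get $|O_v\cap J|\le4b_v/\sigma$. The passages $J$ weigh less than $2q_v$ in total, and (3.2) completes the proof. □

The next result bounds the total size of the sources, however many scales are present.

**Proposition 3.1** $\displaystyle\sum_{v\in S_k}p_vb_v=O\big(2^{-k}\eta^{-2}c(\mathbf x)\big).$

**Proof:** Consider one class, and give the roots of its forest level 0. Let $A_j$ be the sum of $\mu(M_w)$ over its sources of level $j$, and let $A=\sum A_j$. A point marked for some source is *born* at the least level of such a source. Let $n_j$ be the measure of the points born at level $j$, so that $\sum n_j\le\mu(\Omega)$. Put $A_j=n_j=0$ for $j<0$.

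For a source $w$, remove from $M_w$ the marked sets of its $L$ nearest proper ancestors (all of them, if there are fewer). Call the remainder $M'_w$. Since $w$ was not caught, $\mu(M'_w)\ge\mu(M_w)/2$.

Fix an integer $t$. The sets $M'_w$ with levels in $\{t+1,\dots,t+L\}$ are pairwise disjoint, and their points are born at level at most $t+L$. If a point of such an $M'_w$ is born at level at most $t-2$, then it belongs to $O_v$, where $v$ is the ancestor of $w$ of level $t$. Lemma 3.2 now gives
$$\frac12\sum_{j=t+1}^{t+L}A_j\ \le\ \Lambda A_t+\sum_{j=t-1}^{t+L}n_j .$$

Summing over all integers $t$, we obtain $LA/2\le\Lambda A+(L+2)\mu(\Omega)$. As $\Lambda\le L/4$, this yields $A\le8\mu(\Omega)$. The result follows from (3.1), (3.2) and $m=O(1/\eta)$. □

We next show that a source can serve the cities it catches cheaply, and in a single order.

**Proposition 3.2** *Let $D$ be any set of cities caught by a source $u$. There are a linear order on $D$ and weighted circuits from $u$ that respect it, passing through each $w\in D$ with total weight $p_w$, whose cost is at most*
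$$O(\eta^{-6})\,p_ub_u+8\sum_{w\in D}p_wa_w .$$

**Proof:** Note that $u$ lies above every $w\in D$, so (3.4) applies. For a ray $I$ of $u$, let $\Gamma_I$ be its marked set. Call $I$ *useful* for $w$ if $\Gamma_I$ meets $M_w$. By (3.3), $|\Gamma_I\cap M_w|\le2b_w/\sigma$. By (3.2) and the definition of catching, the rays useful for $w$ therefore weigh at least $\kappa\sigma\eta q_w/16$.

For each useful pair $(w,I)$ choose a ray of $w$ that meets $\Gamma_I$. Let $e$ be its first point in $\Gamma_I$, and let $t=t(w,I)$ be the arclength from its origin to $e$. Then
$$t\le14b_w,\qquad\|\gamma(e)-w\|\le\min(b_w,\ a_w+t).$$
Call the pair *near* if $t\le a_w$, and *far* otherwise. We claim that, for each $I$,
$$\sum_{w:\ (w,I)\text{ far}}t(w,I)\le64\,b_u. \tag{3.5}$$

To see this, extend $I$ by $b_u$ on both sides. The resulting interval has length at most $16b_u$ and contains all the rays chosen for $I$. Removing $\Gamma_I$ divides it into *gaps*. For a far pair, the part of the chosen ray before $e$ lies in one gap, of which $e$ is an end. If $w<w'$ give far pairs with the same $e$, and with arclengths $t$ and $t'$, then
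$$100b_{w'}\le d(w,w')\le2t+b_{w'},\qquad\text{so}\qquad t'\le14b_{w'}\le t/2 .$$
Each end of a gap thus contributes at most twice the length of that gap, which proves (3.5).

We now give each $w$ a *height* $\theta(w)$. For its near pairs, $\phi_u(e)$ lies within $2a_w$ of $d(u,w)$. Divide this range into $1/\sigma$ equal parts ($1/\sigma$ is an integer), and group the near pairs accordingly. Let the far pairs form one more group. *Keep* only the heaviest group, whose rays weigh at least $\kappa\sigma^2\eta q_w/32$.

Let $\theta(w)$ be the midpoint of the corresponding part, or $d(u,w)$ if the far group is kept. All heights lie in an interval of length $2b_u$. Put $\xi=2a_w$ for a near pair and $\xi=2t/\sigma$ for a far one. Every kept pair satisfies
$$\|\gamma(e)-w\|\le\xi,\qquad|\phi_u(e)-\theta(w)|\le\sigma\xi .$$
If $(w,I)$ and $(w',I)$ are both kept, then by (3.3)
$$d(w,w')\le\xi+\xi'+\frac{|\phi_u(e)-\phi_u(e')|}{\sigma}\le\frac{|\theta(w)-\theta(w')|}{\sigma}+2\xi+2\xi'.$$

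Order $D$ by height, breaking ties in a fixed way. Let $D'$ be any set of cities kept with one ray $I$. By (3.5), the circuit from $u$ through $D'$ in this order has length at most
$$2b_u+\frac{2b_u}\sigma+4\sum_{D'}\xi\ \le\ \frac{516\,b_u}{\sigma}+8\sum_{w\in D'}a_w. \tag{3.6}$$

Multiply the weights of the rays of $u$ by $32\cdot2^{-k}/(\kappa\sigma^2\eta)$. Their total becomes $O(\eta^{-5})p_u$, because $1/\kappa=O(\eta^{-2})$. Those kept with $w$ now have some total weight $P_w\ge p_w$. For each ray $I$, take $U$ uniform on $[0,1]$, and form the circuit through those $w$ kept with $I$ for which $U\le p_w/P_w$. Give each nonempty outcome its probability times the new weight of $I$. Each $w$ receives weight exactly $p_w$, and (3.6) gives the bound on the cost. □

Combining the stages gives the following.

**Theorem 3.1** *If $0<p_v\le\lambda_{\mathbf x}(v)$ for all $v>1$, then a hub system for these rates, of cost $O(c(\mathbf x))$, can be found in polynomial time.*

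**Proof:** If $v$ is caught at some stage, let $k(v)$ be the first such stage, and let $h(v)$ be a source that catches it then. For each $u$ and $k$, serve the cities so assigned by Proposition 3.2.

If $v$ is never caught, let $h(v)$ be a nearest smaller city, and use the circuit $h(v),v,h(v)$ with weight $p_v$. This costs $200p_vr_v$. In this case let $k(v)$ be any stage with $a_{k(v)}(v)=r_v$.

For each hub, concatenate the orders of its groups of children. We obtain a hub system. With $\alpha_v=a_{k(v)}(v)$, its cost is at most
$$\sum_kO(\eta_k^{-6})\sum_{u\in S_k}p_u\,a_{k+1}(u)\ +\ 200\sum_{v>1}p_v\alpha_v. \tag{3.7}$$

At a stage $j<k(v)$, either $v\in S_j$, or $v$ is not wide and $a_{j+1}(v)\le a_j(v)/(1-\eta_j)$. If $v$ is a source at none of these stages, then $\alpha_v=0$. Otherwise $\alpha_v\le2a_{j+1}(v)$, where $j$ is the last of them with $v\in S_j$. So the second sum in (3.7) is absorbed by the first. By Proposition 3.1, the cost is
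$$O\Big(c(\mathbf x)\sum_{k\ge0}(k+2)^{16}\,2^{-k}\Big)=O(c(\mathbf x)).$$

Finally, $a_k(v)=r_v$ once $2^kp_v$ exceeds the total weight of the passages of $v$, so there are polynomially many stages. The functions $\phi_v$ are piecewise linear with polynomially many pieces. All the sets used above are therefore unions of polynomially many intervals, and can be computed exactly. □

## 4. A Cut Relaxation of the Hitting Time Problem

We first show that the bound in Theorem 2.1(iii) can be attained up to a constant, for all $v$ at once and without changing the frequency of any city.

**Theorem 4.1** *There is an absolute constant $C_1$ such that, from any connected circulation $\mathbf x$, one can compute in polynomial time a connected circulation $\mathbf y$ with*
$$y_i=x_i\ \ (i\in E),\qquad c(\mathbf y)\le C_1c(\mathbf x),\qquad R_{\mathbf y}(1,v)\le\frac{12}{\lambda_{\mathbf x}(v)}\ \ (v\ne1).$$

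**Proof:** Let $p_v$ be $\lambda_{\mathbf x}(v)$ rounded down to a power of 2. Number the cities so that $p_2\ge\dots\ge p_N$, and put $p_1=p_2$. The cuts $\{v\}$ and $E\setminus\{1\}$ show that $p_i\le x_i$ for all $i$. Take the hub system of Theorem 3.1.

*(a) Removing long chains of equal rates.* Join $v$ to $h(v)$ whenever their rates are equal. Consider a tree $F$ of the resulting forest with at least two cities, and let $p$ be their common rate.

For $u\in F$, shortcut the circuits of $u$ so that they visit only $u$ and its children in $F$, and divide their weights by $p$. This gives a circulation that passes one unit through each of these children, and moves between children only in increasing order. By the integrality of minimum-cost flows, there is an integral circulation with the same properties and no greater cost. All its cycles pass through $u$.

The union of these integral circulations over $u\in F$ is connected and Eulerian, so it can be shortcut to a single circuit through $F$. Give this circuit weight $p$, and make the smallest city of $F$ the hub of all the others, ordered along the circuit. Remove those others from the circuits of their former hubs by shortcutting.

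Doing this for every $F$ at most doubles the cost. Along any chain $v,h(v),h(h(v)),\dots,1$ the rates are nondecreasing, and now each occurs at most twice.

*(b) Forgetting the circuits.* Let $\mathbf z$ be the weighted sum of all circuits. It is a connected circulation with $c(\mathbf z)=O(c(\mathbf x))$. Also $z_i\ge p_i$ for all $i$, where for $i=1$ we use $h(2)=1$.

Fix $v\ne1$ and $u=h(v)$. Let $D$ consist of $v$ and its descendants under $h$. The Markov chain of $f_{\mathbf z}$ can enter or leave $D$ only at $v$, along circuits of $u$, and the arcs leaving $D$ carry flow $p_v$. After leaving $D$, the chain moves only among later children of $u$ and their descendants until it reaches $u$. So a round trip between $u$ and $v$ leaves $D$ exactly once.

Theorem 2.1(i) therefore gives $R_{\mathbf z}(u,v)=1/p_v$. By the triangle inequality and (a),
$$R_{\mathbf z}(1,v)\le\frac2{p_v}\Big(1+\frac12+\frac14+\cdots\Big)=\frac4{p_v}.$$

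*(c) Restoring the frequencies.* Run $f_{\mathbf z}$, and independently declare each visit to $i$ a *stop* with probability $p_i/z_i$. The stops form an irreducible Markov chain, whose transition matrix $P'$ is found by solving a linear system. Put $y'_{ij}=p_iP'_{ij}$.

Count $|\mathbf z|$ steps of $f_{\mathbf z}$ as one unit. In the long run the arc $(i,j)$ is used at rate $z_{ij}$, stops at $i$ occur at rate $p_i$, and consecutive stops at $i$ and $j$ occur at rate $y'_{ij}$. Hence $\mathbf y'$ is a circulation, and the triangle inequality gives $\sum_{i\ne j}c_{ij}y'_{ij}\le c(\mathbf z)$.

The mean return time to $i$ is $1/z_i$ units, so from a visit to $i$ the mean wait for a stop at $i$ is at most $1/p_i$. A round trip of the chain of stops between 1 and $v$ thus lasts on average at most
$$R_{\mathbf z}(1,v)+1/p_v+1/p_1\le6/p_v$$
units. It contains on average $|\mathbf y'|R_{\mathbf y'}(1,v)$ stops, and stops occur at rate $|\mathbf y'|$. The renewal-reward theorem gives $R_{\mathbf y'}(1,v)\le6/p_v\le12/\lambda_{\mathbf x}(v)$.

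Obtain $\mathbf y$ from $\mathbf y'$ by adding $x_i-p_i$ to the $i$-th diagonal entry. This leaves $R$ unchanged. Since $c_{ii}\le2c_{ij}$ for every $j$, all the loops of $\mathbf y$ together cost at most $\sum_ic_{ii}x_i\le2c(\mathbf x)$. □

Now let $G$ be the set of pairs $(\mathbf x,\tau)$, with $\tau\in\mathbb R^N$, which satisfy (C1), (C2) and
$$\text{(C3)}\ \ c(\mathbf x)\le1,\qquad\text{(C4)}\ \ \lambda_{\mathbf x}(v)\ge1/\tau_v\ \ (v\ne1),\qquad\text{(C5)}\ \ \tau_v\ge\Delta\ \ (v\in E).$$
For fixed $\tau$ these are linear constraints on $\mathbf x$. Our main result says that they describe the attainable hitting times up to a constant factor.

**Theorem 4.2** *There is an absolute constant $C_2$ for which the following hold.*

*(i) If $f$ is any policy with finite $H(f)=(H_v(f))_{v\in E}$, then $(\mathbf x,6H(f))\in G$ for some $\mathbf x$.*

*(ii) From any $(\mathbf x,\tau)\in G$ one can compute in polynomial time a stationary policy $g$, using no loops, with $H_v(g)\le C_2\tau_v$ for all $v$.*

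*Consequently, for every policy $f$ there is a stationary policy $g$ with $H_v(g)\le6C_2H_v(f)$ for all $v\in E$.*

**Proof:** (i) Write $H_v=H_v(f)$. Some city is at distance at least $\Delta/2$ from $v$, so $H_v\ge\Delta/2$. Let $u$ minimize $H_u$.

Start at $u$, and follow $f$ until the first visit to $u$ after time $T$. This closed walk has expected duration at most $T+2\Delta+H_u$. Divide its expected arc counts, ignoring loops, by $T$. Let $\mathbf x'$ be a limit point of these vectors as $T\to\infty$. It is a circulation with $c(\mathbf x')\le1$.

For $v\ne u$, each successive round trip between $u$ and $v$ has conditional expected duration at most $H_u+H_v\le2H_v$. By Wald's argument, the expected number completed by time $T$ is at least $T/(2H_v)-1$. So $\mathbf x'$ sends at least $1/(2H_v)$ out of every set that contains $v$ but not $u$.

If $u\ne1$, add flow $1/\Delta$ on the arcs $(1,u)$ and $(u,1)$. This costs at most 2, and sends $1/\Delta\ge1/(2H_v)$ out of every set that contains $u$ but not 1. Dividing the result by 3 gives $\mathbf x$.

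(ii) By (C4), $\mathbf x$ is connected. Apply Theorem 4.1 and delete the loops. We obtain $\mathbf y$ with $c(\mathbf y)\le C_1$ and $R_{\mathbf y}(1,v)\le12\tau_v$.

We now use the perturbation of [10], with a parameter $\epsilon_{ij}=c_{ij}/\Delta$ depending on the arc. For $i,j\ne1$, reroute the fraction $\epsilon_{ij}$ of $y_{ij}$ along $(i,1)$ and $(1,j)$. The new circulation $\tilde{\mathbf y}$ is connected, has $c(\tilde{\mathbf y})\le3C_1$, and has $\tilde y_i=y_i$ for $i\ne1$. Let $g=f_{\tilde{\mathbf y}}$.

Away from home, $g$ acts as $f_{\mathbf y}$ does, except that a step from $i$ to $j$ is diverted home with probability $\epsilon_{ij}$. This can only increase the probability of reaching 1 from $v$ before returning to $v$. Hence $R_{\tilde{\mathbf y}}(1,v)\le12\tau_v$.

The expected duration of a step from $i\ne1$ is at most
$$\sum_{j\ne1}f_{\mathbf y}(i,j)\,\Delta\epsilon_{ij}+\Delta\,g(i,1)\le2\Delta\,g(i,1).$$
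Summing over the steps taken until home is reached, we see that the expected time to get there from any $i\ne1$ is at most $2\Delta$. Thus $H_1(g)\le3\Delta$, and Theorem 2.1(i) gives $H_v(g)\le2\Delta+36C_1\tau_v$ for $v\ne1$. By (C5), this proves (ii).

The last assertion follows when $H(f)$ is finite, and is vacuous when no $H_v(f)$ is finite. In the remaining case, the proof of (i) gives (C3), together with (C4) and (C5) at the cities with finite $H_v(f)$. Add a tour of total cost 1 to $\mathbf x$ and halve the sum. This gives a point of $G$ with $\tau_v=12H_v(f)$ at those cities and finite $\tau_v$ elsewhere, so it suffices to double $C_2$. □

**Remark 4.1** Direct travel between all pairs of cities cannot be dispensed with. Suppose that the cities lie at unit spacing on a line, and that only moves between neighbours are allowed. A policy with memory makes a round trip between the ends in time $2(N-1)$. For a stationary policy, $R_{\mathbf x}(1,N)=\sum1/x_{i,i+1}$ and $c(\mathbf x)\ge2\sum x_{i,i+1}$, so the expected time is at least $2(N-1)^2$.

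## 5. Practical Considerations

For an irreducible chain $P$ with stationary distribution $\pi$, let $m_{uv}$ be the expected travel time from $u$ until $v$ is reached. Its *Kemeny constant with travel times* is $K(P)=\sum_{u\ne v}\pi_u\pi_vm_{uv}$.

**Theorem 5.1** *Under the assumptions of Section 2, each of the following problems has a deterministic polynomial-time constant-factor approximation, which returns a stationary policy.*

*(i) Given positive weights $w_v$, minimize $\max_vw_vH_v(f)$, or $\sum_vw_vH_v(f)$, over all policies.*

*(ii) Given a positive distribution $\pi$, minimize $K(P)$ over all irreducible chains, loops allowed, with stationary distribution $\pi$.*

**Proof:** For (i), minimize the same function of $\tau$ over $G$, and apply Theorem 4.2.

For (ii), let $P=f_{\mathbf x}$, and put $\Phi_u=c(\mathbf x)\sum_v\pi_vR_{\mathbf x}(u,v)$. By Theorem 2.1, $\sum_u\pi_u\Phi_u=2K(P)$, and the triangle inequality gives $K(P)\le\Phi_u$ for every $u$. Proceed as follows.

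**Step 1:** For each choice of home, minimize $\sum_{v\ne1}\pi_v\tau_v$ over $\tau>0$, subject to (C1)–(C4) and to $(x_i)$ being proportional to $\pi$.

**Step 2:** Apply Theorem 4.1 to the best solution, and return $f_{\mathbf y}$.

By Theorem 2.1(iii), the best value in Step 1 is at most $2K(P)$ for every admissible $P$. The chain returned has stationary distribution $\pi$, and its Kemeny constant is at most $12C_1$ times that value.

It remains to solve these programs within a factor 2. The constraint $\lambda_{\mathbf x}(v)\ge l_v\ge0$ is linear once flow variables are added. Replace $\tau_v\ge1/l_v$ by the valid tangent inequalities
$$\tau_v\ge2s-s^2l_v,\qquad s=d_0,\ 2d_0,\ \dots,\ 2^Jd_0.$$
Here $d_0=\min_{i\ne j}c_{ij}$, and $2^Jd_0$ exceeds the objective value of some fixed feasible point divided by the least weight. This is a linear program of polynomial size.

At its optimum, $l_v\le1/d_0$ by (C3). Also $l_v>1/(2^Jd_0)$, since otherwise $\tau_v\ge2^Jd_0$, contradicting optimality. So some listed $s$ has $1/2\le sl_v\le1$, and then $\tau_v\ge s\ge1/(2l_v)$. Hence $(\mathbf x,2\tau)$ is feasible for the original program. □

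Hub systems also yield deterministic schedules. In the *replenishment problem with fixed turnover times* [5], one closed walk from home is made each day. Each city $v\ne1$ must be visited in every $\tau_v$ consecutive days, for given positive integers $\tau_v$. In the version called Min-Avg, the long-run average daily length is to be minimized.

**Theorem 5.2** *Min-Avg has a constant-factor approximation in every symmetric metric. The schedule is periodic, and the walk for any given day can be computed in polynomial time.*

**Proof:** Let $\mathbf x$ be a cheapest circulation with $\lambda_{\mathbf x}(v)\ge1/\tau_v$ for all $v\ne1$. Every limit point of the average daily arc counts of a feasible schedule satisfies these constraints. So $c(\mathbf x)$ is at most the optimum.

Let $n_v$ be the largest power of 2 with $2n_v-1\le\tau_v$, and put $n_1=1$. Number the cities so that $n_1\le\dots\le n_N=T$. Divide the days into consecutive *$v$-windows* of length $n_v$, starting from day 1. Any $\tau_v$ consecutive days contain a $v$-window. Since $1/n_v\le4/\tau_v$, Theorem 3.1 applied to $4\mathbf x$ gives a hub system with rates $1/n_v$ and cost $O(c(\mathbf x))$.

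For each hub $u$, multiply its circuits by $T$. As in part (a) of the proof of Theorem 4.1, replace them by an integral circulation of no greater cost that respects the order of the children and passes $T/n_v$ units through each child $v$. Assign it to the period of $T$ days.

By the integrality of flows, an integral circulation is a sum of two integral ones, each taking half of the flow on every arc and through every city, rounded up or down. Assign these to the two halves of the period, and repeat until the $u$-windows are reached. Each $u$-window receives a union of circuits through $u$. Within each $v$-window, a child $v$ occurs exactly once in these circuits.

On each day, drive the circuits of home assigned to that day. When a circuit of $h(u)$ reaches $u$, insert the circuits of $u$ assigned to the current $u$-window, and continue recursively. By induction along the hubs, $u$ is reached in this way exactly once in each $u$-window. The schedule is therefore feasible, and each assigned circuit is driven once per period. Its average daily length is $O(c(\mathbf x))$. Finding the walk for one day takes at most $\log_2T$ splittings per hub. □

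**Remark 5.1** No method confined to reversible chains can give Theorem 5.1(ii). Take the circle of Remark 2.1, with free loops and uniform $\pi$. A reversible $P=f_{\mathbf x}$ is then symmetric. Normalizing $|\mathbf x|=1$, we have $K(P)=c(\mathbf x)\sum_{k=1}^{N-1}1/(1-\beta_k)$, where the $\beta_k$ are its nontrivial eigenvalues. The sum is convex in $P$, so averaging over rotations does not increase $K$. For a symmetric circulant $P$, the inequality $1-\cos t\le|t|$ shows that the $k$-th Fourier eigenvalue satisfies $1-\beta_k\le7k\,c(\mathbf x)/N$. Hence $K(P)\ge(N\ln N)/7$, whereas the tour has $K=(N-1)/2$.

**Remark 5.2** We have not tried to reduce the constants, which are far too large for numerical use. We do not know whether the results extend to asymmetric travel times. Nor do we know whether Theorem 4.1 can be made to hold for the round trips between all pairs of cities at once.
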